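\documentclass[12pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{geometry}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}

\newcommand{\R}{\mathbb{R}}
\newcommand{\K}{\mathbb{K}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\dd}{\,\mathrm{d}}

\title{Approximation by Finite Mixtures via a Comparison of Two Measures}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A theorem of Nguyen, Nguyen, Chamroukhi and McLachlan states that finite
location-scale mixtures of a probability density function (pdf) in $\cC_0$
approximate other pdfs uniformly, uniformly on compact sets, in $\cL_p$, and
almost everywhere. We obtain all six parts of the theorem from one short
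argument. A hyperplane that separates a pdf from the mixtures is given by a pair
of measures. If one measure dominates the other on every mixture component, then
it does so on every set, and so the separation is impossible. No partitions,
truncations or error estimates are needed. The argument also covers almost
everywhere approximation with respect to an arbitrary $\sigma$-finite Borel
measure, for which the original proof treats only approximands in $\cC_0$.
\end{abstract}

\section{Introduction}

Fix $n\in\mathbb{N}$ and write $\lambda$ for the Lebesgue measure on $\R^n$. By
a probability density function (pdf) we mean a Lebesgue measurable
$f:\R^n\to[0,\infty)$ with $\int f\dd\lambda=1$. A pdf $g$ generates the
\emph{components}
\[
g_{\mu,\sigma}(x)=\frac{1}{\sigma^n}\,g\left(\frac{x-\mu}{\sigma}\right),
\qquad \mu\in\R^n,\ \sigma>0,
\]
and, for $m\in\mathbb{N}$, the class of $m$-component mixtures
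\[
\cM_m^g=\left\{\sum_{i=1}^m c_i\,g_{\mu_i,\sigma_i}:\
\mu_i\in\R^n,\ \sigma_i>0,\ c_i\ge0,\ \sum_{i=1}^m c_i=1\right\}.
\]
These classes increase with $m$, and their union $\cM^g$ is convex. We write
$\cC$ for the continuous real functions on $\R^n$, $\cC_0$ for those that vanish
at infinity, and $\cC_c$ for those with compact support. The continuous real
functions on a compact set $\K\subset\R^n$ form the space $\cC(\K)$. The real
Lebesgue spaces of a measure $\omega$ are denoted by $\cL_p(\omega)$, and
$\cL_p=\cL_p(\lambda)$. Measures are nonnegative throughout.

Mixture models are often justified on the ground that $\cM^g$ comes arbitrarily
close to every pdf. Bacharoglou \cite{Bacharoglou} proved precise statements of
this kind for normal mixtures on the line. Nguyen, Nguyen, Chamroukhi and
McLachlan \cite[Thm.~5]{NNCM} gave a six-part theorem for $g\in\cC_0$ in any
dimension, which is the subject of this article.

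Their proof replaces the approximand $f$, or a truncation of it, by its
convolution with $g_{0,\sigma}$, and then replaces the convolution by a finite
mixture. The second replacement depends on the mode of approximation. Uniform
approximation uses Riemann sums, with an extra component to carry the missing
mass. Approximation in $\cL_p$, for $p>1$, uses the convex approximation bound
of Donahue et al.\ \cite{Donahue}. Approximation in $\cL_1$ uses Riemann sums
and tail estimates, under a decay condition on $g$. The same authors later
weakened some of the hypotheses, as follows \cite[Thm.~2]{NCNM}.

\begin{thm}[Nguyen et al., 2023]\label{thm:later}
Let $f$ and $g$ be pdfs.
\begin{itemize}
\item[(a)] If $f,g\in\cC$ and $\K$ is compact, then $f$ is a uniform limit on
$\K$ of members of $\cM^g$.
\item[(b)] If $1\le p<\infty$, $f\in\cL_p$ and $g\in\cL_\infty$, then $f$ is an
$\cL_p$ limit of members of $\cM^g$.
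\end{itemize}
\end{thm}

Part (a) is again proved with Riemann sums. The proof of part (b) is the closest
precedent for ours. It uses the Hahn--Banach, Riesz and Fubini theorems to place
the convolution $g_{0,\sigma}\star f$ in the $\cL_p$ closure of $\cM^g$
\cite[Lems.~3 and 4]{NCNM}, and then quotes the convergence of approximate
identities in $\cL_p$. Nguyen, Nguyen, Westerhout and Guo \cite[Lem.~1]{NNWG}
have since replaced the separation step by an explicit quantization, on the way
to rates of approximation.

Duality is a classical route to density theorems; see Pinkus
\cite[Sec.~3]{Pinkus} for its history and for the form that applies to convex
combinations. Cybenko \cite{Cybenko} used it for neural networks, and Hornik
\cite{Hornik} did so in $\cL_p(\omega)$ for arbitrary finite $\omega$. Linear
spans of translates and dilates of a kernel were treated by Park and Sandberg
\cite{ParkSandberg}.

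We keep the separation step of \cite{NCNM}, but apply it to $f$ itself, and we
let $\sigma\to0$ on the dual side. The outcome is an inequality between two
measures, against which any nonnegative Borel function can be integrated. Thus
$f$ is never smoothed, truncated or discretized, and the mode of approximation
enters only through the choice of a normed space. The ingredients are standard;
what we contribute is this way of combining them.

Section~\ref{sec:main} contains the theorem and its proof, and
Section~\ref{sec:comments} compares the proof with earlier ones. The textbook
facts that we quote are stated in the Appendix.

\section{Main result}\label{sec:main}

\begin{thm}[Main result]\label{thm:main}
Let $f$ and $g$ be pdfs, with $g\in\cC_0$. Each of the following holds for some
sequence $\{h_m\}$ with $h_m\in\cM_m^g$ for all $m$.
\begin{itemize}
\item[(a)] If $f\in\cC_0$, then $h_m\to f$ uniformly on $\R^n$.
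\item[(b)] If $f\in\cC$ and $\K\subset\R^n$ is a given compact set, then
$h_m\to f$ uniformly on $\K$.
\item[(c)] If $f\in\cL_p$ for a given $1<p<\infty$, then $h_m\to f$ in $\cL_p$.
\item[(d)] $h_m\to f$ almost everywhere with respect to $\lambda$.
\item[(e)] If $\nu$ is a given $\sigma$-finite Borel measure on $\R^n$ and $f$
is $\nu$-measurable, then $h_m\to f$ almost everywhere with respect to $\nu$.
\item[(f)] $h_m\to f$ in $\cL_1$.
\end{itemize}
\end{thm}

This is \cite[Thm.~5]{NNCM} with three hypotheses removed. There, part (b)
assumes that $f$ is bounded, and part (f) assumes that $f$ is continuous and
that $g(x)=O(\|x\|_2^{-n-\theta})$ for some $\theta>0$. That these hypotheses
are unnecessary is known from Theorem~\ref{thm:later}.

\subsection{Technical preliminaries}

As in harmonic analysis, a Borel measure $\alpha$ on $\R^n$ is called
\emph{translation bounded} if $\sup_{t\in\R^n}\alpha(t+\K)<\infty$ for every
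compact $\K$. Finite measures and $\lambda$ have this property, and it is
preserved by sums and nonnegative multiples. Such measures are $\sigma$-finite.

The first lemma is a form of the familiar fact that a measure can be recovered
from its mollifications.

\begin{lem}\label{lem:compare}
Let $g$ be a Borel pdf, and let $\alpha$ and $\beta$ be translation bounded
measures. If
\begin{equation}\label{eq:hyp}
\int g_{\mu,\sigma}\dd\alpha\le\int g_{\mu,\sigma}\dd\beta
\qquad\text{for all }\mu\in\R^n,\ \sigma>0,
\end{equation}
then $\alpha\le\beta$ on all Borel sets.
\end{lem}

\begin{proof}
Fix $u\in\cC_c$ with $u\ge0$. The function $U(t)=\int u(x-t)\dd\alpha(x)$ is
bounded, since $\alpha$ is translation bounded, and continuous, by dominated
convergence. Tonelli's theorem and the substitution $\mu=x-\sigma z$ give
\begin{align*}
\int u(\mu)\left[\int g_{\mu,\sigma}\dd\alpha\right]\mathrm{d}\lambda(\mu)
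&=\iint u(x-\sigma z)\,g(z)\dd\lambda(z)\dd\alpha(x)\\
&=\int U(\sigma z)\,g(z)\dd\lambda(z).
\end{align*}
As $\sigma\to0$, the last integral tends to $U(0)=\int u\dd\alpha$, by dominated
convergence. The same is true with $\beta$ in place of $\alpha$, so
\eqref{eq:hyp} yields $\int u\dd\alpha\le\int u\dd\beta$.

The indicator of an open set is an increasing limit of such functions $u$. Hence
$\alpha\le\beta$ on open sets, and then on Borel sets by outer regularity
(Lemma~\ref{lem:regular}).
\end{proof}

In the next lemma, a function on $\R^n$ is viewed as an element of $\cC(\K)$ by
restriction, and as an element of $\cL_p(\omega)$ through its equivalence class.

\begin{lem}\label{lem:closure}
Let $\cX$ be $\cC_0$ or $\cC(\K)$ with the supremum norm, or $\cL_p(\omega)$
with $1\le p<\infty$ and $\omega$ translation bounded. Let $f$ and $g$ be Borel
pdfs such that $f$ and all $g_{\mu,\sigma}$ belong to $\cX$. Then there are
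$h_m\in\cM_m^g$ with $\|f-h_m\|_{\cX}\to0$.
\end{lem}

\begin{proof}
As the classes $\cM_m^g$ increase, it is enough to show that $f$ lies in the
closure of the convex set $\cM^g$. Suppose that it does not. The Hahn--Banach
theorem (Lemma~\ref{lem:HB}) gives a continuous linear functional $\Lambda$ on
$\cX$ and $b\in\R$ such that
\begin{equation}\label{eq:sep}
\Lambda(g_{\mu,\sigma})\le b<\Lambda(f)
\qquad\text{for all }\mu\in\R^n,\ \sigma>0.
\end{equation}
By the Riesz theorems (Lemma~\ref{lem:Riesz}),
$\Lambda(v)=\int v\dd\alpha_0-\int v\dd\beta_0$ for two translation bounded
measures $\alpha_0$ and $\beta_0$. Indeed, for $\cC_0$ and $\cC(\K)$ these
measures are finite. For $\cL_p(\omega)$ they are $\varphi^{+}\mathrm{d}\omega$
and $\varphi^{-}\mathrm{d}\omega$, where $\varphi\in\cL_q(\omega)$ and
$1/p+1/q=1$; by H\"older's inequality, they give any Borel set $\mathbb{A}$ mass
at most $\|\varphi\|_{\cL_q(\omega)}\,\omega(\mathbb{A})^{1/p}$.

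Put $\alpha=\alpha_0+b^{-}\lambda$ and $\beta=\beta_0+b^{+}\lambda$, where
$b^{\pm}=\max\{\pm b,0\}$. Every Borel pdf $v\in\cX$ then satisfies
\[
\Lambda(v)-b=\int v\dd\alpha-\int v\dd\beta,
\]
with both integrals finite. The first inequality in \eqref{eq:sep} is therefore
\eqref{eq:hyp}, and Lemma~\ref{lem:compare} gives $\alpha\le\beta$. Since
$f\ge0$, it follows that $\Lambda(f)-b\le0$, which contradicts \eqref{eq:sep}.
\end{proof}

\subsection{Proof of Theorem \ref{thm:main}(a) and Theorem \ref{thm:main}(b)}

All components belong to $\cC_0$. Apply Lemma~\ref{lem:closure} with
$\cX=\cC_0$ for (a), and with $\cX=\cC(\K)$ for (b).\qed

\subsection{Proof of Theorem \ref{thm:main}(c) and Theorem \ref{thm:main}(f)}

After a change on a $\lambda$-null set, $f$ is Borel. The components are bounded
and integrable, so they belong to every $\cL_p$. Apply Lemma~\ref{lem:closure}
with $\cX=\cL_p$ for (c), and with $\cX=\cL_1$ for (f).\qed

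\subsection{Proof of Theorem \ref{thm:main}(d) and Theorem \ref{thm:main}(e)}

Part (d) is the case $\nu=\lambda$ of part (e). In (e) we may assume that $f$ is
Borel. Indeed, by Lemma~\ref{lem:measure}(a), setting $f$ to zero on a suitable
$\lambda$-null set gives a Borel function, and so does setting it to zero on a
suitable $\nu$-null set. The maximum of these two functions equals $f$ almost
everywhere for both measures.

Since $\nu$ is $\sigma$-finite, there is a Borel function $w>0$ with
$\int w\dd\nu<\infty$. The measure
\[
\mathrm{d}\omega=\frac{w}{1+f}\dd\nu
\]
is finite and has the same null sets as $\nu$. The space $\cL_1(\omega)$
contains $f$, and it contains the components because they are bounded.
Lemma~\ref{lem:closure} gives $h_m\in\cM_m^g$ with $h_m\to f$ in
$\cL_1(\omega)$. By Lemma~\ref{lem:measure}(b), some subsequence $\{h_{m_j}\}$
converges to $f$ almost everywhere for $\omega$, and hence for $\nu$. To obtain
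a full sequence, replace $h_m$ by $h_{m_j}\in\cM_{m_j}^g\subset\cM_m^g$ whenever
$m_j\le m<m_{j+1}$.\qed

\section{Comments and discussion}\label{sec:comments}

\subsection{Relationship to the earlier proofs}

The proof in \cite{NNCM} has four preliminary lemmas, followed by separate error
estimates for parts (a), (b), (c) and (f). Its cutoffs, coverings, Riemann sums,
moduli of continuity, extra component and tail integrals are all absent here, as
is the bound of \cite{Donahue}.

Combining \cite{NNCM} with \cite{NCNM} or \cite{NNWG} shortens the $\cL_p$
parts, but it retains the Riemann sum construction for (a) and (b), and the
theorem on norm convergence of approximate identities. We need neither. The only
limit in $\sigma$ that we take is the scalar one in Lemma~\ref{lem:compare}.
Beyond the tools that \cite{NCNM} already uses for $\cL_p$, we quote only the
dual of $\cC_0$ and $\cC(\K)$ and basic facts about Borel measures.

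Like any separation argument, ours does not exhibit the mixtures or bound their
number of components. For rates under smoothness assumptions, see \cite{NNWG}.

\subsection{Relationship to Theorem \ref{thm:later}}

The assumption $g\in\cC_0$ served only to place the components in $\cX$.
Lemma~\ref{lem:closure} therefore proves Theorem~\ref{thm:later} as well. For
part (a), take $\cX=\cC(\K)$. For part (b), take $\cX=\cL_p$ and Borel versions
of $f$ and $g$; here $g\in\cL_p$ is enough.

\subsection{Almost everywhere convergence}

In \cite{NNCM}, parts (d) and (e) are deduced from part (a), which is available
only for $f\in\cC_0$. Part (d) can be recovered in general from
Theorem~\ref{thm:later}(b), by passing to a subsequence. That device fails for a
singular $\nu$. For example, let $\nu$ be the counting measure of
$\mathbb{Z}^n$, and let $f$ equal $1$ on $\mathbb{Z}^n$ and the standard normal
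pdf elsewhere. If $g$ is the standard normal pdf, then the constant sequence
$h_m=g$ converges to $f$ in every $\cL_p$, but at no point of $\mathbb{Z}^n$.
Our proof covers such cases because the inequality $\alpha\le\beta$ also holds
on $\lambda$-null sets.

The standing assumption of \cite{NNCM} that $f$ is a pdf remains in force in (d)
and (e). Some such assumption is needed: by Fatou's lemma, a $\lambda$-almost
everywhere limit of pdfs has integral at most one.

\appendix

\section{Technical results}

Apart from Tonelli's theorem, H\"older's inequality, and the monotone and
dominated convergence theorems, the proof quotes the following general facts.

\begin{lem}[Hahn--Banach]\label{lem:HB}
Let $\mathcal{G}$ be a nonempty convex subset of a real normed space $\cX$, and
let $f\in\cX$ lie outside its closure. Then there are a continuous linear
functional $\Lambda$ on $\cX$ and $b\in\R$ with $\Lambda(v)\le b<\Lambda(f)$ for
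all $v\in\mathcal{G}$.
\end{lem}

\begin{lem}[Riesz]\label{lem:Riesz}
Every continuous linear functional on $\cC_0$ or $\cC(\K)$ has the form
$v\mapsto\int v\dd\alpha_0-\int v\dd\beta_0$, where $\alpha_0$ and $\beta_0$ are
finite Borel measures on $\R^n$, carried by $\K$ in the second case. If $\omega$
is a $\sigma$-finite Borel measure and $1\le p<\infty$, then every continuous
linear functional on $\cL_p(\omega)$ has the form
$v\mapsto\int v\varphi\dd\omega$, where $\varphi\in\cL_q(\omega)$ is Borel and
$1/p+1/q=1$.
\end{lem}

\begin{lem}\label{lem:regular}
If a Borel measure on $\R^n$ is finite on compact sets, then the measure of each
Borel set is the infimum of the measures of the open sets that contain it.
\end{lem}

\begin{lem}\label{lem:measure}
Let $\omega$ be a Borel measure on $\R^n$.
\begin{itemize}
\item[(a)] A function that is measurable for the completion of $\omega$ agrees
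with a Borel function outside a Borel $\omega$-null set.
\item[(b)] A sequence that converges in $\cL_1(\omega)$ has a subsequence that
converges $\omega$-almost everywhere to the same limit.
\end{itemize}
\end{lem}

\section{Sources of results}

For Lemma~\ref{lem:HB}, see \cite[Thm.~1.7]{Brezis} or \cite[Thm.~3.7]{Pinkus}.
The rest is in Folland \cite{Folland}. Lemma~\ref{lem:Riesz} combines Theorems
7.17 and 6.15 there with the Jordan decomposition, Lemma~\ref{lem:regular} is
contained in Theorem 7.8, and Lemma~\ref{lem:measure} consists of Proposition
2.12 and Corollary 2.32.

\end{document}
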